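# Squared Error Is Asymptotically the Hardest Loss: Model Merging in Any Randomly Rotated Format

Claude

*Autonomous unpublished manuscript*

## Abstract

Storage formats are designed for squared error, whereas a merged model is judged by its worst task. This paper shows that random rotation asymptotically removes the cost of that mismatch, for every format. The *effective rate* $R_{\rm eff}$ of a finite codebook in dimension $n$ is the number of bits an ideal quantizer needs to match its squared error. Consider any number of tasks with Lipschitz losses on a ball, convex or not. With a header of $O(n^{4/5}\log(n/\varepsilon))$ bits, the rotated codebook attains, up to $O(\varepsilon)$, the worst-task distortion of the best $R_{\rm eff}$-bit code whose decoder does not know the orientation of the tasks. The rate $R_{\rm eff}$ is optimal to first order for formats whose squared error stays bounded away from zero. As $n\to\infty$, one sign per coordinate is worth at least 0.73 ideal bits, and an integer grid restricted to a ball loses at most 0.255 bit per coordinate.

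The result follows from an isoperimetric inequality. A randomly rotated finite set meets the $\varepsilon$-neighborhood of a compact subset of the sphere at least as often as it meets a cap of that subset's measure, up to a factor $\exp(O(n^{4/5}\log(n/\varepsilon)))$. Neither set needs any symmetry or convexity. The encoder uses exhaustive search, and no claim of computational efficiency is made.

## 1 Introduction

**The format is fixed before the tasks are known.** A merged model is usually stored as signs, small integers, or indices into a vector codebook, often after a random rotation. Pathak and Garg (2026) analyze such a format under worst-task distortion. Their encoder averages the $T$ task losses into one quadratic and rounds to the nearest grid point. Their guarantee loses a factor $T$, and they ask whether that dependence is intrinsic. They also leave open rigorous extensions to cross-entropy losses and to structured task families.

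**The format question.** These questions concern the shape of the set of acceptable models. For one isotropic quadratic task that set is a ball. For many quadratic tasks it is an intersection of ellipsoidal cylinders, and for neural losses it need not be connected. A random codebook is insensitive to shape, but a grid is highly structured and could be much worse on some shapes than on others. Which shape is worst for a given format?

The answer proved here is the same for all formats. Among sets of a given measure on the sphere, the cap is asymptotically the hardest to hit. Caps are the acceptable sets of squared error, so the squared error of a format certifies its performance on every other loss.

**Contributions.**

1. **An isoperimetric inequality for codebooks (Theorem 3).** Let $A\subset S^{n-1}$ be finite, $K\subset S^{n-1}$ compact, $K^*$ a cap of the same measure, and $K_\varepsilon$ the $\varepsilon$-neighborhood of $K$. For a Haar rotation $O$,
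$$\Pr[OA\cap K_\varepsilon\ne\emptyset]\ \ge\ e^{-Cn^{4/5}\ln(n/\varepsilon)}\,\Pr[OA\cap K^*\ne\emptyset].$$

2. **A rate-distortion theorem for every format (Theorems 1 and 4).** For Lipschitz losses, a format with a short header matches the lower bound at rate $R_{\rm eff}$ for decoders that do not know the tasks' orientation. The number of tasks does not appear. Proposition 2 shows that $R_{\rm eff}$ cannot be raised by a constant per coordinate when the squared error is bounded away from zero.

3. **Comparison with decoders that know all Hessians (Corollary 6).** For quadratic tasks with a common minimizer in the unit ball, at most one further effective bit per coordinate (plus one bit in total) matches those decoders too. This surcharge tends to zero as the acceptable set shrinks.

4. **Removal of the factor $T$ (Corollary 7).** For independent task subspaces and a sufficiently fine format, the decoder of Pathak and Garg, with the header added, reaches distortion $16B^2\,2^{-2R_{\rm eff}/(Tr)}$.

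**Rationale for practice.** The theorem separates two design problems. A format can be chosen by measuring its squared error on Gaussian noise. Adaptation to the tasks can then be left to the encoder.

**A worked example.** Storing the sign of each rotated coordinate gives relative squared error at most $1-2/\pi$, which is worth $0.730\ldots$ bits per coordinate. Suppose some orientation-oblivious code stores an acceptable merge of a thousand tasks at 0.73 bits per coordinate. Then, for large $n$, a rotated and rescaled sign vector does so too, up to the tolerance $\varepsilon$.

**Scope and limitations.** The results establish that a good codeword exists. They give no fast way to find it. The header is negligible only for large $n$, and only when the rate is much larger than $n^{4/5}\log(n/\varepsilon)$. Outside Corollaries 6 and 7, the benchmark is a decoder that does not know the orientation of the tasks.

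**Paper organization.** §2 reviews earlier work and §3 sets up the problem. §4 gives the lower bounds. §5 states the inequality and derives the coding results. §6 proves the inequality, and §7 lists what remains open.

## 2 Related Work

**Merging under a bit budget.** Kim et al. (2025) and Liu et al. (2025) store task vectors in low-precision formats. Pathak and Garg (2026) pose merging as worst-task source coding, with an upper bound built on TurboQuant (Zandieh et al., 2025). Cao et al. (2026) apply rate-distortion ideas to merging collapse.

**Codebooks for an unknown distortion.** Distortion measures known only to the encoder were studied by Martinian et al. (2008) and by Mahmood and Wagner (2021). The closest coding result is that of Harbuzova, Ordentlich and Polyanskiy (2026). They show that a random Gaussian codebook is within 0.11 bit per coordinate of optimal for a Gaussian source under every single quadratic loss. They also observe that no fixed lattice is near-optimal for all such losses. For one quadratic loss at high rate, Ordentlich and Polyanskiy (2026) obtain a 0.255-bit gap with a grid adapted to that loss. Ordentlich, Regev and Weiss (2022) show that random lattices cover well with respect to any convex body.

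In these works the codebook is drawn at random or adapted to the loss. Here it is arbitrary, and only its orientation is random. The statement is a counterpart, for losses, of the principle that Gaussian sources are the hardest to compress (Lapidoth, 1997).

**Geometric antecedents.** Partial coloring finds partly integral points in symmetric convex sets of large Gaussian measure (Rothvoss, 2017), without a sharp exponent. Caps minimize the probability that a spherical convex body of given measure meets a random equator (Gao et al., 2003). Multipoint rearrangement inequalities on the sphere (Burchard and Schmuckenschläger, 2001) require kernels that decrease with distance, which a rigidly rotated configuration does not provide.

The closest inequality is Neeman's (2014) extension of Borell's theorem. It implies that half-spaces are exactly the hardest sets to hit when $O$ is replaced by a matrix of independent Gaussians and the codewords have nonnegative inner products. It does not cover rotations, whose rows are dependent. No version for rotations and arbitrary sets appears to have been known.

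**Borrowed tools.** Lemma 10 uses the energy method for projections (Kaufman, 1968) to prove a conditional central limit estimate in the spirit of Diaconis and Freedman (1984) and Reeves (2017). Lemma 12 uses the geometric mean decomposition of Jiang, Hager and Li (2005). The arguments of §4 and Lemma 8 are standard.

## 3 Problem Setup and Preliminaries

**Notation.** Throughout, $n\ge2$ is the number of stored coordinates, $\sigma$ is the uniform probability on $S^{n-1}$, and $v_n$ is the volume of the unit ball. A rotation is any element of $O(n)$. The letters $c,C$ denote positive absolute constants that may change from line to line. Put
$$\Delta(\varepsilon)=n^{4/5}\ln(n/\varepsilon).$$
For $K\subset S^{n-1}$, the set $K_\varepsilon$ consists of the unit vectors within Euclidean distance $\varepsilon$ of $K$. A cap of angular radius $\varphi\le\pi/2$ satisfies the standard estimates
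$$\frac{\sin^{n-1}\varphi}{2n}\le\sigma(\mathrm{Cap}(\varphi))\le\frac{\sin^{n-1}\varphi}{2}.\tag{1}$$

**Worst-task distortion.** An instance consists of $G$-Lipschitz losses $L_1,\dots,L_T$ on the ball $\{|w|\le\rho\}$. The distortion of $w$ is $\mathcal L(w)=\max_tL_t(w)$. Define
$$m(D)=\max_{0\le\lambda\le\rho}\sigma\{y:\mathcal L(\lambda y)\le D\},\qquad \mathcal D^\circ(R)=\min\{D:m(D)\ge2^{-R}\}.\tag{2}$$
Both extrema are attained, because the measure in (2) is upper semicontinuous in $(\lambda,D)$.

**Formats.** A *format* is a finite nonempty set $A\subset S^{n-1}$. Storing an element costs $\lceil\log_2|A|\rceil$ bits. Any finite codebook gives a format by normalizing its nonzero words, since a scale is stored separately. For $u\sim\sigma$, set
$$\mathrm{mse}(A)=\mathbb E\min_{x\in A,\ \lambda\ge0}|u-\lambda x|^2,\qquad R_{\rm eff}(A)=\frac{n-1}{2}\log_2\frac1{\mathrm{mse}(A)}.$$
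For a Haar rotation $O$, the *hitting probability* of $K$ is
$$h(K)=\Pr[OA\cap K\ne\emptyset].$$
It is monotone in $K$ and invariant under rotations of $K$. In particular, $h(\mathrm{Cap}(\varphi))$ is the probability that $u$ lies within angle $\varphi$ of $A$.

**Problem 1 (Merging in a given format).** Given $A$, find the largest $R$ such that rotated and rescaled copies of $A$, selected by a header of $o(n)$ bits, approach $\mathcal D^\circ(R)$ on every instance.

## 4 Lower Bound

### 4.1 All orientation-oblivious decoders

**Theorem 1.** *Let $\mathcal C$ be a possibly random set of at most $2^R$ points in the ball of radius $\rho$, and let $V$ be an independent Haar rotation. For every instance and every $u\ge0$,*
$$\Pr\Big[\min_{w\in\mathcal C}\mathcal L(Vw)<\mathcal D^\circ(R+u)\Big]\le2^{-u}.$$

*Proof.* Fix $D<\mathcal D^\circ(R+u)$. Each $Vw$ is uniform on a sphere, so its distortion is at most $D$ with probability at most $m(D)<2^{-R-u}$. Take a union bound and let $D$ increase. ∎

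Conversely, $\lceil2^R\rceil$ independent points on the best sphere attain $\mathcal D^\circ(R)$ with probability at least $1-1/e$. Thus $\mathcal D^\circ$ is the distortion-rate function for decoders that may know everything about the instance except its orientation.

### 4.2 A given format

**Proposition 2.** *Take the single task $\mathcal L(w)=|w-\tau|^2$ with $|\tau|=\rho=1$. For any sequence of formats, the best distortion available from $2^{o(n)}$ Haar rotations and all nonnegative scales is at least $\mathrm{mse}(A)-o(1)$, with probability $1-o(1)$. For fixed $a>0$, however,*
$$\mathcal D^\circ(R_{\rm eff}+an)\le(4^{-a}+o(1))\,\mathrm{mse}(A).$$

*Proof.* The function $u\mapsto\min_{x,\lambda}|u-\lambda x|^2$ is 2-Lipschitz on the sphere. By Lévy's inequality it falls $t$ below its mean with probability at most $2e^{-cnt^2}$. A union bound gives the first claim.

For $D<1$ and $\lambda=\sqrt{1-D}$, the set in (2) is a cap with $\sin^2\varphi=D$. By (1), $\mathcal D^\circ(R)\le(2n\,2^{-R})^{2/(n-1)}$, which gives the second claim. ∎

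Hence the answer to Problem 1 is at most $R_{\rm eff}+o(n)$ when $\mathrm{mse}(A)$ is bounded away from zero.

## 5 Matching Upper Bound

The upper bound rests on the following inequality, proved in §6.

**Theorem 3 (Caps are asymptotically hardest to hit).** *There is an absolute constant $C_0$ with the following property. For every format $A$, every nonempty compact $K\subset S^{n-1}$ and every $\varepsilon\in(0,1/4]$,*
$$h(K_\varepsilon)\ge e^{-C_0\Delta(\varepsilon)}\,h(K^*),$$
*where $K^*$ is a cap with $\sigma(K^*)=\sigma(K)$.*

Some loss factor is necessary. If $A=\{x,-x\}$ and $K$ consists of two small antipodal caps, then $h(K)=h(K^*)/2$.

### 5.1 Algorithm

The two ends share $N=\lceil(n+1)e^{(C_0+1)\Delta(\varepsilon)}\rceil$ independent Haar rotations $O_1,\dots,O_N$.

**Encoder.** Minimize $\mathcal L(\lambda O_ix)$ over $i\le N$, $x\in A$, and multiples $\lambda\in[0,\rho]$ of $\varepsilon\rho$. Store $x$ and the header $(i,\lambda)$.

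**Decoder.** Output $\lambda O_ix$.

### 5.2 Achievability guarantee

**Theorem 4.** *For every format, every instance and every $\varepsilon\in(0,1/4]$, this code uses $\log_2|A|+O(\Delta(\varepsilon))$ bits. With probability at least $1-\exp(-2^{n^{4/5}})$, its output satisfies*
$$\max_tL_t(w)\le\mathcal D^\circ(R_{\rm eff}(A))+2G\rho\varepsilon.$$

*Proof.* *Step 1 (the acceptable set).* Let $D=\mathcal D^\circ(R_{\rm eff})$, and let $\lambda_0$ attain $m(D)$. The set $K=\{y:\mathcal L(\lambda_0y)\le D\}$ is compact and has $\sigma(K)\ge2^{-R_{\rm eff}}$.

*Step 2 (the cap is hit).* Suppose $(1+1/n)\,\mathrm{mse}(A)<1$, and write this number as $\sin^2\varphi$ with $\varphi<\pi/2$. Markov's inequality gives $h(\mathrm{Cap}(\varphi))\ge1/(n+1)$. By (1), $\sigma(\mathrm{Cap}(\varphi))\le\frac{\sqrt e}{2}2^{-R_{\rm eff}}\le\sigma(K)$. Therefore
$$h(K^*)\ge1/(n+1).\tag{3}$$
In the remaining case $h(K^*)\ge\sigma(K)\ge e^{-1/2}$, so (3) still holds.

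*Step 3 (combine).* By Theorem 3 and (3), all $N$ copies of $A$ miss $K_\varepsilon$ with probability at most $\exp(-e^{\Delta(\varepsilon)})\le\exp(-2^{n^{4/5}})$. If $O_ix\in K_\varepsilon$, round $\lambda_0$ down to an allowed scale. The resulting model is within $2\rho\varepsilon$ of $\lambda_0K$. ∎

By a union bound, one deterministic list of rotations serves any prescribed family of fewer than $\exp(2^{n^{4/5}})$ instances. With a larger tolerance, one random rotation suffices.

**Corollary 5 (One rotation).** *Run the algorithm with $N=1$ and $\varepsilon=1/(2n)$. With probability at least $1-2e^{-n^{4/5}}$, the distortion is at most $\mathcal D^\circ(R_{\rm eff})+CG\rho\,n^{-1/10}\sqrt{\ln n}$.*

*Proof.* With $K$ as above, $F(O)=\mathrm{dist}(OA,K)$ is 1-Lipschitz in the Frobenius norm. Theorem 3 and (3) give $\Pr[F\le1/n]\ge e^{-Cn^{4/5}\ln n}$ on at least one component of $O(n)$. Reflection in an independent uniform hyperplane exchanges the components, and it moves a given unit vector by at most $4/\sqrt n$ with probability at least $3/4$. So $\Pr[F\le5/\sqrt n]\ge e^{-Cn^{4/5}\ln n}$ on both components.

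On each component, $\Pr[|F-\mathbb EF|\ge t]\le2e^{-cnt^2}$ (Meckes, 2019, Chapter 5). The lower tail forces $\mathbb EF\le Cn^{-1/10}\sqrt{\ln n}$, and the upper tail finishes the proof. ∎

### 5.3 Scalar grids

Consider a product codebook $Q^n$ with $Q\subset\mathbb R$ finite. A standard Gaussian vector has independent norm and direction, so $\mathrm{mse}(A)\le\mathbb E\min_{q\in Q}(g-q)^2$ for $g\sim N(0,1)$. The optimal uniform grids tabulated by Max (1960) give the following values.

| Stored bits per coordinate | Gaussian squared error | $R_{\rm eff}/(n-1)$ is at least |
|---|---|---|
| 1 | 0.3634 | 0.73 |
| 2 | 0.1188 | 1.53 |
| 3 | 0.03744 | 2.36 |
| 4 | 0.01154 | 3.21 |

Restricting a grid to a ball does better. Fix $a>0$, and let $z$ be uniform in the unit cube. The point of $\mathbb Z^n+z$ nearest to $a\sqrt n\,u$ is $x=a\sqrt n\,u+e$, where $e$ is uniform on $[-\frac12,\frac12]^n$ and independent of $u$. With probability $1-o(1)$,
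$$|x|^2\le n\big(a^2+\tfrac1{12}+o(1)\big),\qquad \sin^2\angle(x,u)=\frac1{1+12a^2}+o(1).$$
The expected number of grid points in this ball equals its volume, and $v_n\le(2\pi e/n)^{n/2}$. By Markov's inequality, some shift $z$ gives a format with
$$\frac{\log_2|A|-R_{\rm eff}(A)}{n}\le\frac12\log_2\frac{2\pi e}{12}+o(1)=0.2546\ldots+o(1).$$
Theorem 4 carries this gap over to every instance.

### 5.4 Quadratic tasks

**Corollary 6 (Decoders that know the Hessians).** *Let $0\preceq H_t\preceq I$ and $\mathcal L_x(w)=\max_t(w-x)^\top H_t(w-x)$. Suppose some set of $2^R$ points, which may depend on all the $H_t$, achieves distortion $D>0$ for half of the unit ball of targets $x$, measured by volume. Put*
$$E=\{v:|v|\le1,\ \max_tv^\top H_tv\le D\},\qquad a=\max_{v\in E}|v|\le1.$$
*If $R_{\rm eff}(A)\ge R+1+n\log_2(1+a)$, then for each $|x|\le1$ the code of §5.1 with $\rho=2$ achieves distortion $D+24\varepsilon$, with the probability stated in Theorem 4.*

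*Proof.* The intersection of a ball with a translate of a symmetric convex set has the largest volume when their centers agree (Anderson, 1955). Each codeword therefore serves a volume at most $\mathrm{vol}(E)$, and $\mathrm{vol}(E)\ge2^{-R-1}v_n$.

The acceptable set $x+E$ lies in the ball of radius $1+a$. Polar coordinates give $m(D)\ge2^{-R-1}(1+a)^{-n}$. Apply Theorem 4 with $G=6$. ∎

Next consider the setting of Pathak and Garg (2026). There $L_t(w)=(w-\tau_t)^\top H_t(w-\tau_t)$, with $H_t\succeq0$ of rank $r$ and $\tau_t^\top H_t\tau_t\le B^2$. Their decoder reconstructs a vector in the range of $\bar H=T^{-1}\sum_tH_t$ and multiplies it by $\bar H^{-1/2}$.

**Corollary 7 (No factor $T$).** *Assume the ranges of the $H_t$ are linearly independent, and put $n=Tr\ge2$. Let $A$ satisfy $\mu:=2^{-2R_{\rm eff}(A)/n}\le1/20$. The code of §5.1, followed by $\bar H^{-1/2}$, achieves worst-task distortion at most $16\mu B^2$, with a header of $O(n^{4/5}\ln(n/\mu))$ bits and the probability stated in Theorem 4.*

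*Proof.* On the range of $\bar H$, the matrices $P_t=T^{-1}\bar H^{-1/2}H_t\bar H^{-1/2}$ sum to $I$, and their ranks sum to $n$. They are therefore mutually orthogonal projections. Independence also gives a common minimizer. In the new coordinates the losses are $T|P_t(w-x)|^2$ for some $|x|\le B$.

Take $D=15\mu B^2$. The acceptable set contains a cube of side $2\sqrt{D/n}$ centered at $x$, which lies in the ball of radius $B+\sqrt D\le2B$. Hence
$$m(D)\ge\Big(\frac{2D}{\pi e(B+\sqrt D)^2}\Big)^{n/2}\ge\mu^{n/2}=2^{-R_{\rm eff}}.$$
Apply Theorem 4 with $\rho=2B$, $G=6TB$ and $\varepsilon=\mu/(24T)$. ∎

## 6 Proof of the Isoperimetric Inequality

The proof splits the coordinates into blocks and has three main parts.

- In a suitable basis, points near $K$ can be generated block by block. Each block makes a fixed angle with a pole determined by the earlier blocks (§6.3).
- Poles that depend on earlier blocks are almost as easy to hit as fixed poles (§6.2).
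- Unequal angles become equal after a change of basis that makes the poles depend on earlier blocks (§6.4).

Equal angles with fixed poles then describe a cap, up to a subexponential factor.

### 6.1 Elementary comparisons and block notation

**Lemma 8.**

*(a) If a random rotation $g$, of any law, satisfies $\Pr[gy\in K]\ge\beta$ for every $y\in K'$, then $h(K)\ge\beta\,h(K')$.*

*(b) For caps $K,K'$ of positive measure, $h(K)\ge\min\{1,\sigma(K)/\sigma(K')\}\,h(K')$.*

*Proof.* For (a), take $O$ Haar and independent of $g$. Then $gO$ is Haar. Whenever $OA$ meets $K'$, apply the hypothesis to one point of the intersection.

For (b), write $V(\varphi)=\sigma(\mathrm{Cap}(\varphi))$. The Voronoi cell of $x\in A$ is star-shaped about $x$. Let $t_x(\omega)$ be its angular extent in a uniform tangent direction $\omega$. Then
$$h(\mathrm{Cap}(\varphi))=\sum_{x\in A}\mathbb E_\omega V(\min\{\varphi,t_x(\omega)\}).$$
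Reducing $\varphi$ to $\varphi'$ multiplies each term by at least $V(\varphi')/V(\varphi)$. ∎

The sphere $S^{k-1}$ has a $\delta$-net of size at most $(3/\delta)^k$, so a Euclidean $\delta$-neighborhood of a point has measure at least $(\delta/3)^k$. In particular $h(K_\varepsilon)\ge(\varepsilon/3)^n$, which proves Theorem 3 for bounded $n$. From now on $n$ exceeds a large absolute constant. Set
$$\ell=\lceil n^{3/5}\rceil,\quad\alpha=n^{4/5},\quad M=\Big\lfloor\frac{n-\alpha}{\ell}\Big\rfloor,\quad k_0=n-M\ell,\quad s=\sqrt{\ell/n}.$$
Then $\alpha\ge64\ell$, $\ell\ge2M+3$, $k_0\ge\alpha$, $Ms^2\le1$, and
$$k_0+M^2+M\ell^2/\alpha\le Cn^{4/5}.\tag{4}$$

Write $x\in\mathbb R^n$ as blocks $x_1,\dots,x_M\in\mathbb R^\ell$ followed by a *tail* in $\mathbb R^{k_0}$. The blocks together form $\mathrm{head}(x)$. For $\theta\in(0,\pi)^M$ define the *tube*
$$\Pi(\theta)=\{x\in S^{n-1}:|x_j|=s,\ \langle x_j,e_1\rangle=s\cos\theta_j\ \text{for all }j\}.$$
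Let $\bar\theta\in(0,\pi/2]$ be the angle whose sine is the geometric mean of the $\sin\theta_j$. The same symbol denotes the constant vector $(\bar\theta,\dots,\bar\theta)$.

A *frame process* is a random sequence of orthonormal pairs $(p_j,q_j)_{j\le M}$ in $\mathbb R^\ell$ with two properties. The *pole* $p_j$ is a Borel function of $q_1,\dots,q_{j-1}$. Given these vectors, $q_j$ is uniform on the unit sphere of $p_j^\perp$. The process generates the point $Y(\theta)$ with blocks
$$Y_j(\theta)=s(\cos\theta_j\,p_j+\sin\theta_j\,q_j).$$
For compact $K\subset S^{n-1}$, define
$$\mathrm{fit}_\delta(K,\theta)=\sup\Pr\big[\mathrm{dist}(Y(\theta),\mathrm{head}(gK))\le\delta\big],$$
where the supremum is over frame processes and fixed rotations $g$. In all the lemmas below, $0<\delta\le1/100$.

### 6.2 Replacing fixed poles by predictable poles

**Lemma 9 (Transfer).** *For every compact $K$ and every $\theta$,*
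$$h(K_{3\sqrt\delta})\ge e^{-C\Delta(\delta)}\,\mathrm{fit}_\delta(K,\theta)^2\,h(\Pi(\theta)_\delta).$$

*Proof.* Since $h$ is rotation invariant, take $g=I$. Fix a frame process, and let $\beta$ be the probability of the event $\mathcal G=\{\mathrm{dist}(Y(\theta),\mathrm{head}(K))\le\delta\}$. Put
$$K'=\{x\in S^{n-1}:\mathrm{dist}(\mathrm{head}(x),\mathrm{head}(K))\le3\delta\}.$$
Let $U=\mathrm{diag}(U_1,\dots,U_M,I)$, where the $U_j$ are independent Haar elements of $O(\ell)$. For an independent Haar $O$, the product $U^{-1}O$ is Haar. Condition on $O$ and write $A'=OA$.

*Step 1 (disjoint cells).* Let $\nu$ be the uniform probability on $(S^{\ell-1})^M$. Say that $x$ *matches* $u=(u_j)$ within $\delta$ if $\mathrm{head}(x)$ is within $\delta$ of some $z$ with $|z_j|=s$ and $\langle z_j,u_j\rangle=s\cos\theta_j$ for all $j$.

Let $\Omega$ be the set of $u$ matched within $\delta$ by some $x\in A'$. Partition it into Borel cells $\Omega_x$ so that $x$ matches every point of $\Omega_x$. Since $(U_je_1)_j$ has law $\nu$,
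$$\Pr_U[U^{-1}A'\cap\Pi(\theta)_\delta\ne\emptyset]\le\nu(\Omega).\tag{5}$$

*Step 2 (one frame process per codeword).* For each $x\in A'$ proceed recursively in $j$. Compute $p_j^x$ from $q_1^x,\dots,q_{j-1}^x$ and set $u_j^x=U_jp_j^x$. Let $x_j^\perp$ be the component of $x_j$ orthogonal to $u_j^x$, and set
$$q_j^x=U_j^{-1}\big(x_j^\perp/|x_j^\perp|\big).$$
If $x_j^\perp=0$, use instead a unit vector orthogonal to $u_j^x$, chosen as a Borel function of $u_j^x$.

Given $U_1,\dots,U_{j-1}$, the vector $u_j^x$ is uniform. Given $u_j^x$ as well, $q_j^x$ is uniform on the unit sphere of $(p_j^x)^\perp$. Thus $u^x$ has law $\nu$, the sequence $(p_j^x,q_j^x)$ has the law of the frame process, and the two are independent. Denote the corresponding point and event by $Y^x$ and $\mathcal G_x$.

*Step 3 (a counting variable).* Let $\kappa_\delta(a,\cdot)$ be the density, relative to uniform probability on $S^{\ell-1}$, of the uniform law on the cap of angle $\delta$ about $a$. Define
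$$Z=\sum_{x\in A'}\mathbf 1_{\mathcal G_x}\int_{\Omega_x}\prod_j\kappa_\delta(u_j^x,u_j)\,d\nu(u).$$
By Step 2, $\mathbb EZ=\beta\,\nu(\Omega)$.

If $Z>0$, there are $x$ and $u\in\Omega_x$ such that $\mathcal G_x$ holds and $\angle(u_j,u_j^x)\le\delta$ for all $j$. Rotate each $z_j$ by the plane rotation taking $u_j$ to $u_j^x$. This moves $z$ by at most $s\sqrt M\delta\le\delta$, so $x$ matches $u^x$ within $2\delta$. Moreover,
$$U_j^{-1}x_j=\langle x_j,u_j^x\rangle\,p_j^x+|x_j^\perp|\,q_j^x,$$
and the pair of coefficients is a 1-Lipschitz function of $x_j$ for fixed $u_j^x$. Hence $|\mathrm{head}(U^{-1}x)-Y^x|\le2\delta$, and $U^{-1}x\in K'$.

*Step 4 (second moment).* Let $(a,a_t)$ be a uniformly rotated pair of unit vectors at angle $t$ in $\mathbb R^\ell$. Put
$$\psi_t(b,b')=\mathbb E\,\kappa_\delta(a,b)\kappa_\delta(a_t,b').$$
Round $t$ down to a multiple $t'$ of $\delta/\ell$, and couple the pairs so that $\angle(a_t,a_{t'})\le\delta/\ell$. Enlarging a cap's angle by the factor $1+1/\ell$ multiplies its measure by at most $(1+1/\ell)^{\ell-1}\le e$. Consequently, for every $t$,
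$$\psi_t(b,b')\le\psi^*(b,b'):=e\sum_{t'}\mathbb E\,\kappa_\delta(a,b)\,\kappa_{\delta(1+1/\ell)}(a_{t'},b'),$$
where the sum is over multiples of $\delta/\ell$ in $[0,\pi]$. Each summand integrates to 1 in $b'$. Thus $\psi^*(b,\cdot)$ has integral at most $12\ell/\delta$.

For any $x,x'\in A'$, equal or not, the pair $(u_j^x,u_j^{x'})$ is uniformly rotated given $U_1,\dots,U_{j-1}$, with an angle determined by those matrices. Taking conditional expectations for $j=M,\dots,1$ gives
$$\mathbb E\prod_j\kappa_\delta(u_j^x,u_j)\,\kappa_\delta(u_j^{x'},u_j')\le\prod_j\psi^*(u_j,u_j').$$
The right side does not depend on $x$ or $x'$, and the cells are disjoint. Therefore
$$\mathbb EZ^2\le\int_\Omega\int_\Omega\prod_j\psi^*(u_j,u'_j)\,d\nu(u')\,d\nu(u)\le\nu(\Omega)\,(12\ell/\delta)^M.$$
By Cauchy–Schwarz, $\Pr[Z>0]\ge\beta^2(\delta/12\ell)^M\nu(\Omega)$. Averaging over $O$ and using (5),
$$h(K')\ge\beta^2(\delta/12\ell)^M\,h(\Pi(\theta)_\delta).$$

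*Step 5 (the tail).* For $x\in K'$ choose $w\in K$ whose head is within $3\delta$ of that of $x$. The norms of their tails differ by at most $\sqrt{6\delta}$. With probability at least $(\delta/3)^{k_0}$, a Haar rotation of the tail brings $x$ within $4\delta+\sqrt{6\delta}\le3\sqrt\delta$ of $w$. Lemma 8(a) and (4) finish the proof. ∎

### 6.3 Every set admits predictable poles

**Lemma 10 (One block).** *Let $k\ge\ell+2$. Let $W$ have a density $f$ supported in the unit ball of $\mathbb R^k$, with*
$$\Pr[|W-z|\le t]\le2t^\alpha\quad\text{for all }z\text{ and all }t>0.\tag{6}$$
*Let $P$ be a uniformly random $\ell\times k$ matrix with orthonormal rows, and let $f_P$ be the density of $PW$ given $P$. Let $\gamma$ be the density of $N(0,I_\ell/(k-1))$. Then*
$$\mathbb E_P\int\frac{f_P^2}{\gamma}\le J:=12\,e^{16\ell^2/\alpha}.$$

*Proof.* *Step 1 (reduction to an energy).* By Fubini's theorem,
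$$\int\frac{f_P^2}{\gamma}=\int\frac{f(w)}{\gamma(Pw)}\int_{\ker P}f(w+v)\,dv\,dw.$$
Use polar coordinates in $\ker P$. A uniform direction in $\ker P$ is uniform in $\mathbb R^k$, and given that direction the rows of $P$ are uniform in its orthogonal complement. So, with $W'$ an independent copy of $W$ and $v=W'-W$,
$$\mathbb E_P\int\frac{f_P^2}{\gamma}=\frac{|S^{k-\ell-1}|}{|S^{k-1}|}\ \mathbb E\frac{|v|^{-\ell}}{\gamma(P_vW)},$$
where $P_v$ has uniformly random orthonormal rows in $v^\perp$. The ratio of areas is $\pi^{-\ell/2}\Gamma(\frac k2)/\Gamma(\frac{k-\ell}2)\le(\frac{k-1}{2\pi})^{\ell/2}$, which cancels the normalization of $\gamma$.

Let $a$ be the squared norm of the component of $W$ orthogonal to $v$. Both $W$ and $W'$ lie in the unit ball, so $1-a\ge|v|^2/4$. Also $|P_vW|^2=a\zeta$, with $\zeta\sim\mathrm{Beta}(\frac\ell2,\frac{k-1-\ell}2)$. Multiplying $\zeta$ by an independent $\chi^2_{k-1}$ variable gives a $\chi^2_\ell$ variable. Jensen's inequality then yields $\mathbb E_\zeta e^{a(k-1)\zeta/2}\le(1-a)^{-\ell/2}$. Hence
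$$\mathbb E_P\int\frac{f_P^2}{\gamma}\le\mathbb E\,(2/|v|^2)^\ell.$$

*Step 2 (near-orthogonality).* Put $\Xi=\max\{0,(2-|v|^2)/4\}$, and suppose $\Xi\ge\xi>0$. Then either one of $|W|^2,|W'|^2$ is below $1-\xi$, or $\langle W/|W|,W'\rangle\ge\xi$. In the last case $W'$ lies in the ball of radius $\sqrt{1-\xi^2}$ about $\xi W/|W|$. By (6),
$$\Pr[\Xi\ge\xi]\le6e^{-\alpha\xi^2/2},\qquad\text{so}\qquad\mathbb Ee^{\alpha\Xi^2/4}\le7.$$

*Step 3 (combine).* On $\{|v|\ge1\}$ one has $\Xi\le1/4$, and
$$(2/|v|^2)^\ell\le(1-2\Xi)^{-\ell}\le e^{4\ell\Xi}\le e^{16\ell^2/\alpha+\alpha\Xi^2/4}.$$
This event contributes at most $7e^{16\ell^2/\alpha}$.

The event $\{|v|<1\}$ has probability at most $6e^{-\alpha/32}$. By (6), $\mathbb E[|v|^{-4\ell};|v|<1]\le2\alpha/(\alpha-4\ell)\le4$. By Cauchy–Schwarz it contributes at most $2^\ell\sqrt{24}\,e^{-\alpha/64}\le5$. ∎

**Lemma 11 (Structure of an arbitrary set).** *For every compact $K$ with $\sigma(K)>0$, there is $\theta$ such that*
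$$\mathrm{fit}_\delta(K,\theta)\ge e^{-C\Delta(\delta)}\qquad\text{and}\qquad\sigma(\mathrm{Cap}(\bar\theta))\ge e^{-C\Delta(\delta)}\sigma(K).$$

*Proof.* Put $\eta=\pi/(2\lceil2n^5/\delta\rceil)\le\delta/n^5$ and $F_0=\{ty:y\in K,\ 1-\eta\le t\le1\}$.

*Step 1 (a potential).* For a compact subset $F$ of the unit ball lying in a $k$-dimensional affine subspace, $k\ge\alpha$, define
$$\Psi(F)=\sup_{z,\ \varrho>0}\ \varrho^{-\alpha}\,\mathrm{vol}_k(F\cap B(z,\varrho)),$$
with $z$ ranging over that subspace. Considering $\varrho\le1$ and $\varrho\ge1$ separately gives $\Psi(F)\le v_k\le6$. The unit ball gives $\Psi(F_0)\ge\eta v_n\sigma(K)$.

If $\Psi(F)>0$, choose a ball attaining at least half of the supremum. The uniform law on $F\cap B(z,\varrho)$, recentered and rescaled to the unit ball, then satisfies (6). To make the choice Borel, take the first suitable ball among those with rational radius whose center is the projection of a rational point.

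*Step 2 (the process).* Let $\Theta$ be Haar in $O(n)$, with row blocks $P_1,\dots,P_M$. Given $y_1,\dots,y_{j-1}$, let
$$F_{j-1}=\{w\in F_0:P_iw=y_i\text{ for }i<j\},\qquad k=n-(j-1)\ell.$$
Choose its ball $B(z,\varrho)$ as in Step 1. Let $p_j$ be the direction of $P_jz$, or $e_1$ if $P_jz=0$. Draw $q_j$ uniformly on the unit sphere of $p_j^\perp$. Using scalars $\xi_j\sim N(0,1)$ and $X_j\sim\chi^2_{\ell-1}$, drawn independently in advance, set
$$y_j=P_jz+\frac{\varrho}{\sqrt{k-1}}\big(\xi_jp_j+\sqrt{X_j}\,q_j\big).$$
Given the past and $P_j$, this vector has an isotropic Gaussian density $\gamma_j$ centered at $P_jz$.

Let $W$ be uniform on $F_{j-1}\cap B(z,\varrho)$, and let $f_j$ be the density of $P_jW$, defined pointwise by volumes of slices. Each slice of $B(z,\varrho)$ has radius at most $\varrho$. Therefore
$$\Psi(F_j)\ge\tfrac12f_j(y_j)\,\Psi(F_{j-1}).\tag{7}$$

*Step 3 (success of one block).* Condition on a past in which $\Psi(F_{j-1})>0$ and $\big||y_i|^2-s^2\big|\le\eta$ for all $i<j$. The rows of $P_j$ are then uniform in the remaining $k$-dimensional space. The component of $W$ in that space has squared norm within $(M+2)\eta$ of $k/n$. The quantity $|P_jW|^2$ equals this squared norm times an independent $\mathrm{Beta}(\frac\ell2,\frac{k-\ell}2)$ variable.

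The density $b$ of this Beta variable is at least $c/n$ within $1/(2n)$ of $\ell/k$. Indeed, $t(1-t)b(t)$ is maximal at $t=\ell/k$ and has integral at least $c/n$, while $|(\ln b)'|\le Cn$ on that interval. It follows that
$$\Pr\big[\,\big||P_jW|^2-s^2\big|\le\eta\,\big]\ge\beta_0:=c\eta/n.$$

Let $\mathcal E$ be the event $\big||y_j|^2-s^2\big|\le\eta$, and put $Z_j=f_j(y_j)/\gamma_j(y_j)$. The last display says $\mathbb E[Z_j;\mathcal E]\ge\beta_0$. Lemma 10 says $\mathbb EZ_j^2\le J$. By Cauchy–Schwarz,
$$\Pr[\mathcal E,\ Z_j\ge\beta_0/2]\ge2\beta,\qquad\beta:=\beta_0^2/(8J).$$

Next put $\Phi_j=\big(\ell/(2\pi e\langle y_j,q_j\rangle^2)\big)^{\ell/2}$. Then $\Phi_j/\gamma_j(y_j)=(\ell/(eX_j))^{\ell/2}e^{(\xi_j^2+X_j)/2}$. Direct integration and Stirling's formula give
$$\mathbb E\sqrt{\Phi_j/\gamma_j(y_j)}=(\ell/e)^{\ell/4}\,\frac{\Gamma(\ell/4-1/2)}{\Gamma(\ell/2-1/2)}\le C.$$
So $\Phi_j\le(C/\beta)^2\gamma_j(y_j)$, except with probability at most $\beta$.

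Call block $j$ *successful* if this inequality holds together with $\mathcal E$ and $Z_j\ge\beta_0/2$. Success has conditional probability at least $\beta$. By (7), it implies
$$\Psi(F_j)\ge c\beta^3\Phi_j\,\Psi(F_{j-1})>0.\tag{8}$$
After a failure, continue with all poles equal to $e_1$. By (4), $M\ln(1/\beta)\le C\Delta(\delta)$.

*Step 4 (fixing the angles).* Round each angle $\angle(y_j,p_j)$ toward $\pi/2$ on the grid $\{\eta,2\eta,\dots,\pi-\eta\}$, which contains $\pi/2$. This does not decrease its sine. For some fixed grid vector $\theta$, the event that all blocks succeed and the rounded angles equal $\theta$ has probability at least $(\beta\eta/\pi)^M\ge e^{-C\Delta(\delta)}$.

By averaging, fix $\Theta$ and all the scalars $\xi_j,X_j$ so that the conditional probability is still this large. Now $(p_j,q_j)$ is a frame process. On the event just described, $|y_j-Y_j(\theta)|\le\eta/s+\eta$. Also $F_M\ne\emptyset$, so $(y_j)$ is the head of a point of $\Theta F_0$. Thus $Y(\theta)$ lies within $3n\eta\le\delta$ of $\mathrm{head}(\Theta K)$. This proves the first claim.

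*Step 5 (the measure).* On the same event, $\langle y_j,q_j\rangle^2\le(s^2+\eta)\sin^2\theta_j$. Multiplying the inequalities (8) gives
$$6\ge\Psi(F_M)\ge e^{-C\Delta(\delta)}\,v_n\,\sigma(K)\Big(\frac n{2\pi e}\Big)^{M\ell/2}(\sin\bar\theta)^{-M\ell}.$$
Since $v_n\ge cn^{-1/2}(2\pi e/n)^{n/2}$, it follows from (4) that $(\sin\bar\theta)^{M\ell}\ge e^{-C\Delta(\delta)}\sigma(K)$. Finally $\sin\bar\theta\ge\eta/2$, so $(\sin\bar\theta)^{k_0}\ge e^{-C\Delta(\delta)}$. The second claim now follows from (1). ∎

### 6.4 From unequal angles to a cap

**Lemma 12 (Equalizing the angles).** *For every $\theta$, $\ \mathrm{fit}_\delta(\Pi(\theta),\bar\theta)\ge e^{-C\Delta(\delta)}$.*

*Proof.* The geometric mean decomposition (Jiang et al., 2005) states that an invertible real matrix can be made triangular by orthogonal factors on both sides, with every diagonal entry equal to the geometric mean of its singular values. Choose $Q,V\in O(M)$ so that
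$$\Lambda=Q\,\mathrm{diag}(\sin\theta_j)\,V^\top$$
is lower triangular with diagonal entries $\sin\bar\theta$. Put $\Lambda'=Q\,\mathrm{diag}(\cos\theta_j)$. Then $\Lambda\Lambda^\top+\Lambda'\Lambda'^\top=I$.

Define a frame process by taking $p_j$ to be the direction of
$$m_j=\sum_{i\le M}\Lambda'_{ji}e_i+\sum_{i<j}\Lambda_{ji}q_i,$$
with $p_j=e_1$ if $m_j=0$. The squared coefficients in this sum add up to $\cos^2\bar\theta$.

Let $\eta=\delta^2/n$. Consider the event that, for each $j$, the projection of $q_j$ onto $\mathrm{span}(e_1,\dots,e_M,q_1,\dots,q_{j-1})$ has norm at most $\eta$. That span contains $p_j$, so this is a projection onto at most $2M$ dimensions of $p_j^\perp$. Since $\ell\ge2M+3$, its density is radially nonincreasing on the unit ball. Each condition therefore has conditional probability at least $\eta^{2M}$. The whole event has probability at least $\eta^{2M^2}\ge e^{-C\Delta(\delta)}$.

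On this event the Gram matrix of $e_1,\dots,e_M,q_1,\dots,q_M$ is within $2M\eta$ of $I$ in operator norm. Hence $\big||m_j|-\cos\bar\theta\big|\le\sqrt{2M\eta}$. Regard heads as $M\times\ell$ matrices, and let $\mathbf E$ and $\mathbf q$ have rows $e_i$ and $q_i$. Then $Y(\bar\theta)$ is within $\sqrt{2M\eta}$ of
$$s(\Lambda'\mathbf E+\Lambda\mathbf q)=sQ\big(\mathrm{diag}(\cos\theta_j)\,\mathbf E+\mathrm{diag}(\sin\theta_j)\,V^\top\mathbf q\big).$$
Row $j$ of $V^\top\mathbf q$ is within $CM\eta$ of a unit vector orthogonal to $e_j$. So $Y(\bar\theta)$ is within $C\sqrt{M\eta}\le\delta$ of $\mathrm{head}(g\Pi(\theta))$. Here $g$ first takes $e_1$ to $e_j$ in block $j$ and then mixes the blocks by $Q$. ∎

**Lemma 13 (Equal angles).** *For $\varphi\in(0,\pi/2]$, $\ h(\Pi(\varphi,\dots,\varphi)_\delta)\ge e^{-C\Delta(\delta)}h(\mathrm{Cap}(\varphi))$.*

*Proof.* Center the cap at the unit vector $o$ whose blocks are $se_1$ and whose tail is $\sqrt{k_0/n}\,e_1$. Fix $y$ in the cap. Two independent random rotations will be applied, with laws that do not depend on $y$.

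First rotate through a uniform angle in $[0,\pi]$ in a fixed plane containing $o$. The angle between the image of $y$ and $o$ is a 1-Lipschitz function of the rotation angle. It starts at most at $\varphi$ and ends at least at $\pi-\varphi$. So, with probability at least $\delta/(2\pi)$, the image is within $\delta/2$ of a point $y'$ at angle exactly $\varphi$ from $o$.

Next apply a Haar rotation fixing $o$. It takes $y'$ to $\cos\varphi\,o+\sin\varphi\,w$, with $w$ uniform on the unit sphere of $o^\perp$. Let $\mathcal W$ be the set of unit vectors whose blocks have norm $s$ and whose blocks and tail are orthogonal to $e_1$. If $\mathrm{dist}(w,\mathcal W)\le\delta/2$, the image of $y$ lies in $\Pi(\varphi,\dots,\varphi)_\delta$.

Represent $w$ as the direction of a standard Gaussian in $o^\perp$. This space is the orthogonal sum of an $M$-dimensional part and the complements of $e_1$ in the $M$ blocks and the tail. With probability at least $(c\delta/n)^{2M+1}$, both of the following hold:

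- The $M$ coordinates of the first part have magnitude at most $\delta/n$.
- The other parts have norms within $\delta/n$ of $\sqrt\ell,\dots,\sqrt\ell,\sqrt{k_0}$.

The Gaussian is then within $\delta/4$ of $\sqrt n\,\mathcal W$, and so $\mathrm{dist}(w,\mathcal W)\le\delta/2$. Apply Lemma 8(a). ∎

### 6.5 Proof of Theorem 3

If $\sigma(K)=0$, then $h(K^*)=0$ because $A$ is finite. Otherwise put $\delta_1=(\varepsilon/3)^2$ and $\delta_2=(\delta_1/3)^2$. Take $\theta$ from Lemma 11 at tolerance $\delta_1$. Write $\gtrsim$ for an inequality that holds up to a factor $e^{C\Delta(\varepsilon)}$. Then
$$h(K_\varepsilon)\ \gtrsim\ h(\Pi(\theta)_{\delta_1})\ \gtrsim\ h(\Pi(\bar\theta)_{\delta_2})\ \gtrsim\ h(\mathrm{Cap}(\bar\theta))\ \gtrsim\ h(K^*).$$
The first step uses Lemmas 9 and 11. The second uses Lemma 9, applied to the compact set $\Pi(\theta)$, and Lemma 12. The third is Lemma 13. The last uses Lemma 8(b) and the measure bound of Lemma 11. ∎

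## 7 Discussion and Limitations

**Cross-entropy and structured tasks.** Theorem 4 is a statement about each instance separately and uses no Taylor expansion. It applies to the cross-entropy losses of a network whenever they are Lipschitz on the parameter ball. For an additive tolerance $t$, the Lipschitz constant enters the header only through $\log(nG\rho/t)$. The theorem does not evaluate $\mathcal D^\circ$ for a particular network.

**The cost of encoding.** Up to the header and the tolerance, any distortion above $\mathcal D^\circ(R_{\rm eff})$ is due to the encoder's choice of codeword. How much of it an efficient encoder can remove on a fixed grid is not settled here.

**The error term.** The exponent $4/5$ comes from balancing the three terms in (4) and is not claimed to be sharp. The example after Theorem 3 forces only a factor of two. It is open whether a factor polynomial in $n/\varepsilon$ suffices, which would reduce the header to logarithmic length at constant failure probability. It is also open whether the $\varepsilon$-neighborhood can be dropped.

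## Reproducibility Statement

The paper contains no experiments. Beyond textbook facts, Theorems 3 and 4 use only the geometric mean decomposition. Proposition 2 and Corollaries 5 and 6 also use concentration of measure and Anderson's inequality, in the forms stated there. The squared errors in §5.3 are from Max (1960).
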